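# A Short Supermartingale Proof of Convergence for Temporal Difference Methods with Importance Sampling

Claude

*Autonomous unpublished manuscript*

Randhawa and Juneja [2004] introduced two algorithms, TDIS and ITDIS, for estimating the expected reward to absorption in a finite Markov chain. Their main theorem asserts almost sure and mean square convergence when the discounted likelihood ratios are bounded. We give a short, self-contained proof in which one nonnegative supermartingale supplies both the boundedness of the iterates and the required moment bound. Almost sure convergence is proved under the original hypotheses, which allow Robbins–Monro step-sizes that depend on the state and on the whole history. Mean square convergence is proved under an additional exponential moment condition on the sum of the squared step-sizes used. This condition holds for all deterministic and all visit-count Robbins–Monro schedules, including those in the original paper. An example shows that the mean square assertion is false if history-dependent step-sizes are left unrestricted.

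**Key Words and Phrases:** Importance sampling, temporal difference methods, stochastic approximation, Moreau envelope, supermartingales

## 1. INTRODUCTION

Importance sampling is a standard tool for simulating rare events in Markov chains. Its weakness is that the likelihood ratio can grow geometrically along a path, so that the estimator may have infinite variance. Randhawa and Juneja [2004] offset this growth with the geometric weights of the temporal difference method TD(λ). Their Theorem 4.3 states that the two resulting algorithms converge almost surely and in mean square.

Their proof rests on three substantial results. The contraction property of the mean update is taken from Bertsekas and Tsitsiklis [1996]. So is a general convergence theorem for asynchronous stochastic approximation. A moment bound, patterned on Borkar and Meyn [2000], is stated without proof. The main difficulty is stability: the noise grows with the iterates, and different states may use random step-sizes of very different sizes.

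In this paper we prove the theorem directly. Beyond elementary facts about Markov chains, we use only the convergence of nonnegative supermartingales and of $L^2$-bounded martingales. Our contributions are the following:

(1) We observe that a familiar Lyapunov function, the Moreau envelope of the squared maximum norm, has nonpositive drift *in each coordinate separately*. The relative sizes of the step-sizes therefore play no role.

(2) We show that the square of this function, discounted by the step-sizes used so far, is a supermartingale. Under the original hypotheses this leads to almost sure convergence. Under an exponential moment condition on the step-sizes, mean square convergence follows by the Cauchy–Schwarz inequality. Deterministic and visit-count schedules satisfy the condition.

(3) We show that some such condition is necessary. Read literally, the original theorem asserts mean square convergence whenever the Robbins–Monro conditions hold almost surely, and Example 4.3 refutes this. It is the only respect in which our statement is narrower than the original.

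Almost sure convergence with random, state-dependent step-sizes goes back to Tsitsiklis [1994] and Jaakkola et al. [1994]; see Karandikar and Vidyasagar [2021] for a recent martingale treatment. The classical proofs obtain boundedness by repeatedly rescaling the iterates along a sample path, and they do not give a moment bound. We keep their idea for passing from boundedness to convergence, and replace the rescaling and the separate moment analysis by Lemmas 3.1 and 3.2.

The closest work is that of Chen et al. [2020], who introduced the Moreau envelope as a Lyapunov function for contractive stochastic approximation (see also Chen et al. [2021] and the survey by Chen and Maguluri [2026]). Our Lyapunov function is a special case of theirs. Chandak [2026] obtains mean square bounds by an elementary noise-averaging argument. These are the simplest analyses we know, but they use one deterministic step-size for all coordinates and so do not cover the theorem considered here. Sharifnassab and Sutton [2026] show that a weighted absolute Bellman error decreases under each expected single-state TD update. Their function is not smooth, and their analysis of sampled updates uses a constant step-size. We have not found the coordinatewise use of the envelope, or the supermartingale of Lemma 3.2, in earlier work.

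In Section 2 we describe the algorithms and derive a common recursion for their errors. In Section 3 we construct the supermartingale. Section 4 states the theorem and gives examples, and Section 5 notes some limitations. The Appendix deduces the theorem from the supermartingale.

## 2. MATHEMATICAL FRAMEWORK AND THE ALGORITHMS

Consider a Markov chain $(X_n : n\ge 0)$ on a finite set $\mathcal S$, with transition matrix $P=(p_{xy})$ and one-step rewards $g(x,y)$. Let $\mathcal A$ be the absorbing set, $\mathcal I=\mathcal S-\mathcal A$ the set of interior states, and $\tau$ the hitting time of $\mathcal A$. The quantity to be estimated is

$$J(x)=E_x\Big[\sum_{m<\tau} g(X_m,X_{m+1})\Big],\qquad x\in\mathcal I .$$

Vectors indexed by $\mathcal I$ are extended by zero to $\mathcal A$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

Paths start from a distribution $\mu$ and are simulated with a transition matrix $P'$ such that $p'_{xy}>0$ whenever $p_{xy}>0$. Expectation under $P'$ is denoted by $\bar E$. Put

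$$L_m=\prod_{j=0}^{m}\frac{p_{X_jX_{j+1}}}{p'_{X_jX_{j+1}}}.$$

The first assumption below follows from Assumption 2.1 of Randhawa and Juneja [2004]. The second is their relation (16).

**ASSUMPTION 2.1.** *The set $\mathcal A$ is reachable under $P$ from every interior state, and $\mu$ has support $\mathcal I$.*

**ASSUMPTION 2.2.** *The parameter $\lambda$ lies in $[0,1]$, and there is a constant $C$ such that $\lambda^mL_m\le C$ almost surely on $\{m<\tau\}$, for every $m\ge0$ and every starting state in $\mathcal I$ (with $0^0=1$).*

From any interior state, absorption within $|\mathcal I|$ steps has positive probability under $P$, and hence under $P'$. Thus $\tau$ has geometric tails, and moments of all orders, under both.

### 2.1 The TDIS and ITDIS Algorithms

For a vector $v$ and a path $(X_0,\dots,X_\tau)$, define

$$
\begin{aligned}
\text{TDIS:}\quad G(v)&=\sum_{m<\tau}\lambda^mL_m\big[g(X_m,X_{m+1})+v(X_{m+1})-v(X_m)\big],\\
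\text{ITDIS:}\quad G(v)&=\sum_{m<\tau}\lambda^mL_m\big[g(X_m,X_{m+1})+(1-\lambda)v(X_{m+1})\big]-v(X_0).
\end{aligned}
$$

Fix any initial vector $J_0$, and let $\mathcal F_t$ denote the history before iteration $t$. This iteration has three steps:

(1) Choose $\mathcal F_t$-measurable step-sizes $\gamma_t(x)\ge0$, $x\in\mathcal I$.

(2) Independently of $\mathcal F_t$, generate a path from $\mu$ and $P'$ until its absorption time $\tau_t$.

(3) For each interior state $x$ on the path, set $J_{t+1}(x)=J_t(x)+\gamma_t(x)G(J_t)$, where $G$ is evaluated on the part of the path that begins at the first visit to $x$. Leave all other estimates unchanged.

These are the updates (14) and (15) of Randhawa and Juneja [2004].

We write $E_t$ for expectation over the path of iteration $t$ with $\mathcal F_t$ held fixed. Let $\delta(x)\ge\mu(x)>0$ be the probability that this path visits $x$, and let $\delta=\min_x\delta(x)$. The largest step-size *offered* and the largest step-size *used* are

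$$\bar a_t=\max_{x\in\mathcal I}\gamma_t(x),\qquad a_t=\max\{\gamma_t(x): x\in\mathcal I\text{ is visited in iteration }t\}.$$

Then $a_t\le\bar a_t$, and equality holds with conditional probability at least $\delta$.

Throughout, $K$ denotes a constant that may change from one occurrence to the next. It depends only on $P,P',g,\mu,\lambda$ and $C$.

### 2.2 The Error Recursion

Let $h(x)=E_x\tau\ge1$. Define the scaled error and its increment by

$$e_t(x)=\frac{J_t(x)-J(x)}{h(x)},\qquad \Delta_t=e_{t+1}-e_t .$$

The next lemma combines two standard computations: the unbiasedness of per-step importance weights (Precup et al. [2000]) and contraction in the norm weighted by $h$ (Bertsekas and Tsitsiklis [1996]).

**LEMMA 2.3.** *Under Assumptions 2.1 and 2.2, there are $\rho\in(0,1)$ and a matrix $M$, with $\|Me\|\le\rho\|e\|$ for all $e$, such that for either algorithm*

$$E_t\Delta_t(x)=\delta(x)\gamma_t(x)\,(Me_t-e_t)(x), \tag{1}$$

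$$|\Delta_t|\le K\tau_t\,a_t\,(1+\|e_t\|). \tag{2}$$

PROOF. Assumption 2.2 gives $|G(v)|\le K\tau(1+\|v\|)$. This proves (2) and justifies taking expectations of $G(v)$ term by term.

Let $Q$ be the restriction of $P$ to $\mathcal I$, and put

$$N=\sum_{m\ge0}\lambda^mQ^m=(\mathrm{Id}-\lambda Q)^{-1},\qquad q(x)=\sum_yp_{xy}g(x,y).$$

Conditioning on the first transition gives $(\mathrm{Id}-Q)J=q$ and $(\mathrm{Id}-Q)h=\mathbf 1$.

The factor $L_m$ converts $P'$ into $P$ on the first $m+1$ transitions. Hence the vector $(\bar E_xG(v):x\in\mathcal I)$ equals $N(q+Qv-v)$ for TDIS and $N(q+(1-\lambda)Qv)-v$ for ITDIS. Since $v=N(v-\lambda Qv)$, both are equal to

$$-N(\mathrm{Id}-Q)(v-J)=(M_0-\mathrm{Id})(v-J),\qquad M_0=(1-\lambda)NQ .$$

The matrix $M_0$ is nonnegative, and $h-M_0h=N(\mathrm{Id}-Q)h=N\mathbf 1\ge\mathbf 1$. Thus $M_0h\le\rho h$ with $\rho=1-1/(2\|h\|)$. The matrix $M(x,y)=M_0(x,y)h(y)/h(x)$ is therefore nonnegative with row sums at most $\rho$. The strong Markov property at the first visit to $x$ now gives (1). □

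## 3. A SUPERMARTINGALE FOR THE ERROR

### 3.1 The Lyapunov Function

Let $c=(1-\rho)/\rho$, and define

$$V(e)=1+\min_{r\ge0}\Big\{cr^2+\sum_{x\in\mathcal I}\big(|e(x)|-r\big)_+^2\Big\}.$$

Thus $V-1$ is the Moreau envelope of $c\|\cdot\|^2$. It charges for the size of a cube $[-r,r]^{\mathcal I}$ and for the part of $e$ that sticks out of the cube. The choice of $c$ makes the optimal cube contain $Me$, so every coordinate that sticks out is pulled back toward it.

**LEMMA 3.1.** *For every $e$ we have $V(e)\ge1+c\rho^2\|e\|^2$. Moreover, there is a vector $z=z(e)$ with $|z|^2\le V(e)$ such that*

$$V(e+\Delta)\le V(e)+2\langle z,\Delta\rangle+|\Delta|^2\quad\text{for all }\Delta, \tag{3}$$

$$z(x)\,(Me-e)(x)\le0\quad\text{for every }x\in\mathcal I. \tag{4}$$

PROOF. The expression in braces is strictly convex in $r$. Its derivative is at most $2cr-2(\|e\|-r)=2(r/\rho-\|e\|)$. Its minimizer $r$ therefore satisfies $r\ge\rho\|e\|$, which gives the lower bound on $V$.

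With this $r$, put $z(x)=\operatorname{sgn}(e(x))\,(|e(x)|-r)_+$. Then $V(e)=1+cr^2+|z|^2$ and $\|e-z\|\le r$. Using the same $r$ at the point $e+\Delta$ gives $V(e+\Delta)\le1+cr^2+|z+\Delta|^2$, which is (3).

Finally, if $z(x)\ne0$, then $z(x)$ has the sign of $e(x)$, and $|e(x)|>r\ge\|Me\|$. This gives (4). □

### 3.2 Discounting by the Step-Sizes Used

Let $A_t=\sum_{j<t}a_j^2$ for $0\le t\le\infty$.

**LEMMA 3.2.** *Under Assumptions 2.1 and 2.2, there is a constant $\theta\ge1$, not depending on $J_0$ or on the step-sizes, such that*

$$S_t=\exp(-\theta A_t)\,V(e_t)^2$$

*is a nonnegative supermartingale for either algorithm.*

PROOF. Fix $t$ and drop it from $a_t$, $\bar a_t$ and $\tau_t$. Put

$$s=\frac{\langle z(e_t),\Delta_t\rangle}{V(e_t)},\qquad u=\frac{|\Delta_t|}{\sqrt{V(e_t)}},\qquad Y=(1+2s+u^2)^2-1 .$$

By (3), $V(e_{t+1})^2\le V(e_t)^2(1+Y)$. By (1) and (4), $E_ts\le0$. By (2) and Lemma 3.1, $|s|\le u\le K\tau a$. Expanding the square gives $|Y-4s|\le6u^2+4u^3+u^4$. Since $\tau$ has a finite fourth moment, it follows that

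$$E_tY\le K(\bar a^2+\bar a^4),\qquad |Y|\le K\tau^4(a+a^4). \tag{5}$$

Let $\theta\ge1$, $w=\exp(-\theta a^2)$ and $\eta=\min(1,\theta\bar a^2)$. We need $E_t[w(1+Y)]\le1$, that is,

$$E_t[wY]\le E_t[1-w].$$

Since $a=\bar a$ with conditional probability at least $\delta$, the right side is at least $\delta(1-\exp(-\theta\bar a^2))\ge\delta\eta/2$. We bound the left side using (5).

If $\theta\bar a^2\ge1$, then $\eta=1$. The inequality $w(a+a^4)\le2/\sqrt\theta$, valid for every $a\ge0$, gives $E_t[wY]\le K\eta/\sqrt\theta$.

If $\theta\bar a^2<1$, then $0\le1-w\le\eta=\theta\bar a^2$ and $\bar a<1/\sqrt\theta\le1$. Hence

$$E_t[wY]\le E_tY+\eta\,E_t|Y|\le K\bar a^2+K\eta\bar a\le K\eta/\sqrt\theta .$$

In both cases the required inequality holds once $\theta$ is so large that $K/\sqrt\theta\le\delta/2$. Thus $E_tS_{t+1}\le S_t$. As $S_0$ is a constant, each $S_t$ is integrable. □

*Remark 3.3.* The first inequality in (5) already shows that $V(e_t)^2\big/\prod_{j<t}(1+K(\bar a_j^2+\bar a_j^4))$ is a supermartingale. This is the normalization of Robbins and Siegmund [1971]. It suffices for almost sure convergence in full generality, and for mean square convergence with deterministic step-sizes. The rest of the proof serves to include schedules such as those based on visit counts, for which $\sum_t a_t^2$ is bounded by a constant but $\sum_t\bar a_t^2$ need not be.

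## 4. CONVERGENCE OF THE ALGORITHMS

We can now state the main result. Its proof is completed in the Appendix.

**THEOREM 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and that the nonnegative, $\mathcal F_t$-measurable step-sizes satisfy*

$$\sum_t\gamma_t(x)=\infty,\qquad\sum_t\gamma_t(x)^2<\infty\qquad\text{almost surely, for each }x\in\mathcal I. \tag{6}$$

*Then, for both TDIS and ITDIS and for every initial vector $J_0$:*

(1) *$J_t\to J$ with probability 1.*

(2) *If also $\bar E\exp(\theta A_\infty)<\infty$, with $\theta$ as in Lemma 3.2, then $\bar E\|J_t-J\|^2\to0$. In particular, this holds whenever $A_\infty$ is bounded by a constant.*

*Example 4.2.* If the step-sizes are deterministic and satisfy (6), then $A_\infty$ is at most the constant $\sum_x\sum_t\gamma_t(x)^2$, so both parts apply.

Next consider a visit-count schedule. Here the $k$th update of $x$ uses a deterministic step-size $c_k(x)\ge0$, where $\sum_kc_k(x)=\infty$ and $\sum_kc_k(x)^2<\infty$. Each $c_k(x)$ is offered for a geometric number of iterations, at least one, with mean $1/\delta(x)$. Hence $\sum_t\gamma_t(x)=\infty$ and $\bar E\sum_t\gamma_t(x)^2<\infty$, so (6) holds. Each $c_k(x)$ is used only once, so $A_\infty\le\sum_x\sum_kc_k(x)^2$. Again both parts apply. All the schedules in the experiments of Randhawa and Juneja [2004] are of this type.

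*Example 4.3.* Condition (6) alone does not imply mean square convergence, even when $\gamma_t\le1$. Take $\mathcal I=\{0\}$, $\mathcal A=\{1,2\}$, $g\equiv0$, $\lambda=0$ and $J_0(0)=1$. Let

$$(p_{00},p_{01},p_{02})=\big(\tfrac13,\tfrac13,\tfrac13\big),\qquad(p'_{00},p'_{01},p'_{02})=\big(\tfrac1{15},\tfrac1{15},\tfrac{13}{15}\big).$$

Then $J=0$, and the assumptions of the original theorem on the chain and on $\lambda$ hold, with $C=5$.

For TDIS, call a path *bad* if its first transition is $0\to1$. With step-size 1, such a path multiplies the estimate by $-4$. For ITDIS, call a path bad if its first transition is $0\to0$. With step-size 1, it multiplies the estimate by $5$.

Let $B_t\in\mathcal F_t$ be the event that the first $t$ paths are all bad, so that $B_t$ has probability $15^{-t}$. Set $\gamma_t(0)=1$ on $B_t$, and $\gamma_t(0)=1/(t+1)$ otherwise. Almost surely only finitely many $B_t$ occur, so (6) holds. However, for either algorithm,

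$$\bar E\,J_t(0)^2\ge(16/15)^t\to\infty .$$

In this example $\bar E\exp(\beta A_\infty)<\infty$ for every $\beta<\log15$. Thus the condition in part (2) cannot be weakened to the existence of some exponential moment.

## 5. LIMITATIONS AND POSSIBLE EXTENSIONS

The argument gives no rate of convergence, and we have made no attempt to find the smallest admissible $\theta$. Like the original theorem, it concerns off-line, first-visit updates with one stored value per state.

After Lemma 2.3, the proof uses only (1), (2), the bound $\|Me\|\le\rho\|e\|$, the fourth moment of $\tau$, and the positivity of the $\delta(x)$. In particular, $\mu$ may be concentrated at one state, provided every interior state can be reached from it under $P'$. Linearity of $M$ is not used, so the same argument may be useful for nonlinear updates in Markov decision processes.

## APPENDIX

### A.1 Martingale Convergence Results

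We use two textbook facts (see, e.g., Williams [1991]).

(M1) A nonnegative supermartingale converges almost surely to a finite limit.

(M2) If $\xi_t$ is $\mathcal F_{t+1}$-measurable, $E_t\xi_t=0$, and $\sum_tE_t\xi_t^2<\infty$ almost surely, then $\sum_t\xi_t$ converges almost surely.

To obtain (M2), fix an integer $k$ and retain $\xi_t$ only when $\sum_{j\le t}E_j\xi_j^2\le k$. The retained terms form an $L^2$-bounded martingale, which converges. Almost surely, every term is retained for some $k$.

### A.2 Proof of Theorem 4.1

*Boundedness.* By (6), $A_\infty\le\sum_t\bar a_t^2<\infty$ almost surely. By Lemma 3.2 and (M1), $\sup_tS_t<\infty$ almost surely. The lower bound on $V$ in Lemma 3.1 then gives

$$\ell:=\limsup_t\|e_t\|<\infty\quad\text{almost surely.}$$

*Almost sure convergence.* We show that $\ell\le\rho\ell$ by absorbing the noise into the iterate, in the spirit of Tsitsiklis [1994] and Jaakkola et al. [1994]. Fix $x$, and put $b_t=\delta(x)\gamma_t(x)$ and $\xi_t=\Delta_t(x)-E_t\Delta_t(x)$. By (2) and boundedness,

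$$\sum_tE_t\xi_t^2\le K\sum_t\bar a_t^2(1+\|e_t\|)^2<\infty\quad\text{almost surely.}$$

By (M2), the tails $R_t=\sum_{j\ge t}\xi_j$ exist and tend to zero almost surely. The rest of this step is pathwise. By (1), the sequence $f_t=e_t(x)+R_t$ satisfies

$$f_{t+1}=(1-b_t)f_t+b_t\big((Me_t)(x)+R_t\big).$$

Let $D>\rho\ell$. For all large $t$ we have $b_t\le1$ and $|(Me_t)(x)+R_t|\le D$, so

$$|f_{t+1}|-D\le(1-b_t)\big(|f_t|-D\big).$$

Since $\sum_tb_t=\infty$, iterating gives $\limsup_t|e_t(x)|=\limsup_t|f_t|\le D$. This holds for every $x$ and every $D>\rho\ell$. Hence $\ell\le\rho\ell$, so $\ell=0$, and part (1) is proved.

*Mean square convergence.* Lemmas 3.1 and 3.2 give $\bar E[\exp(-\theta A_t)\|e_t\|^4]\le KS_0$. By the Cauchy–Schwarz inequality,

$$\bar E\|e_t\|^2\le\bar E\min(1,\|e_t\|^2)+(KS_0)^{1/2}\Big(\bar E\big[\exp(\theta A_\infty)\,I(\|e_t\|>1)\big]\Big)^{1/2},$$

where $I(\cdot)$ is the indicator function. Both terms tend to zero by part (1) and dominated convergence. Since $\|J_t-J\|\le\|h\|\,\|e_t\|$, part (2) follows. □
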